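# On the Amplification of Disagreement in Generalized Gossip

Claude

*Autonomous unpublished manuscript*

***Abstract*— The control parameter θ of the generalized gossip algorithm is meant to move a network from disagreement (θ = 1) to consensus (θ → 0). This paper asks whether lowering θ can drive the agents apart instead, and by how much. Steady states are studied for a fixed, irreducible, doubly stochastic interaction matrix and smooth, strongly convex local objectives. For scalar decisions the largest distance between two agents never grows. For decisions with two or more components, on every network, the worst-case growth factor is $\sqrt{\min\{\kappa,C\}}$ up to an absolute constant. Here $\kappa$ bounds the condition number of each local objective and $C$ is the largest commute time of the symmetrized network. Exact constants are found for the worst network at a given $\kappa$, and for the worst objectives on a given symmetric network, both in sufficiently high dimension. Finally, in dimension at least two, all continuous functions of the agents' decisions that never grow as θ is lowered are determined. They are the nondecreasing functions of the Dirichlet energy if the interaction matrix is symmetric, and the constants otherwise.**

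## 1. Introduction

Many networked systems need a compromise between local and global optimality rather than exact consensus. Examples are building zones that share an air supply and devices that train personalized models. The generalized gossip algorithm of Jiang, Sarkar and Mukherjee [1] modifies the distributed subgradient method [2] so that a single parameter θ selects the compromise. In [1], θ is interpreted as setting the degree of disagreement, scalar decisions are taken as representative of vector ones, and the error bounds assume a bound σ on the distance between agents. It is therefore natural to ask whether σ falls when θ is lowered, and how large the failure can be.

The known monotonicity results support this interpretation. For symmetric weights the steady state minimizes a penalized objective [3], and the penalty term falls as its weight rises. Hanzely and Richtárik [4] state this for a variance penalty. Shirzadi and Zehmakan [5] prove that polarization is monotone in a common stubbornness level in the scalar Friedkin–Johnsen model. They also show that changing the stubbornness of a single agent can have the opposite effect. A monotonicity result for a multi-topic model appears in [6]. Recent analyses of constant-step fixed points [7], [8] give upper bounds and small-step expansions.

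The closest earlier work is by Hendrickx and Rabbat [9]. For symmetric weights and local minimizers in the unit ball, they confine the steady state to a ball of radius $1+\sqrt\kappa$. They also show that the global minimizer can lie at distance of order $\sqrt\kappa$. The possible global minimizers are characterized in [10]. These lower bounds concern the consensus limit, where the agents move far away together and σ vanishes. The question here is how far they can move from each other on a prescribed network.

The contributions of this paper are: (1) the worst-case growth of σ, up to an absolute constant, for every network, condition number, pair of parameter values and dimension at least two (Theorem 1); (2) the best constant valid for all networks and dimensions, $\sqrt{(\kappa+\kappa^{-1})/2}$ (Theorem 2); (3) the exact value $\frac12(1+\sqrt{C/2})$ on a symmetric network, when $\kappa$ is unrestricted and the dimension exceeds the chromatic number (Theorem 3); (4) a classification of the continuous measures of disagreement that are always monotone in θ, in dimension at least two (Theorem 4).

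## 2. Background and Problem Setup

Consider $N\ge2$ agents with local objectives $f^i:\mathbb R^M\to\mathbb R$. A *profile* $x=(x^1,\dots,x^N)$ assigns a decision $x^i\in\mathbb R^M$ to each agent. Matrices of size $N\times N$ act on the agent index, and all norms are Euclidean.

### A. Generalized Gossip Algorithm

For $\theta\in(0,1]$, the update law of [1] is

$$x^i(k+1)=(1-\theta)\sum_j\pi_{ij}x^j(k)+\theta\big(x^i(k)-\nabla f^i(x^i(k))\big).\tag{1}$$

The following assumptions hold throughout.

*Assumption 1:* The interaction matrix $\Pi=(\pi_{ij})$ is time invariant, irreducible and doubly stochastic.

*Assumption 2:* For some $\kappa\ge1$, each $f^i$ is $m_i$-strongly convex with $\kappa m_i$-Lipschitz gradient. The number $m_i>0$ may depend on the agent.

The set of such families of objectives is denoted by $\mathcal F_\kappa$, and $\mathcal F_\infty=\bigcup_{\kappa<\infty}\mathcal F_\kappa$.

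Let $L=I-\Pi$, so that $(Lx)^i=\sum_j\pi_{ij}(x^i-x^j)$. The kernels of $L$ and $L^T$ consist of the constant vectors, and the range of $L$ consists of the vectors with zero sum. With $\lambda=(1-\theta)/\theta$, a fixed point of eqn. 1 satisfies

$$\lambda(Lx)^i+\nabla f^i(x^i)=0,\qquad i=1,\dots,N.\tag{2}$$

The left side is a Lipschitz, strongly monotone map of $x$. Hence there is a unique solution $x_\theta$, called the *steady state*. If every gradient has Lipschitz constant below 2, each map $z\mapsto z-\nabla f^i(z)$ is a contraction. Since $\|\Pi\|\le1$, eqn. 1 then converges to $x_\theta$ for every θ.

### B. Measures of Disagreement

*Definition 1:* The *disagreement* and the *Dirichlet energy* of a profile are

$$\sigma(x)=\max_{i,j}\|x^i-x^j\|,\qquad E(x)=\langle Lx,x\rangle=\tfrac12\sum_{i,j}\pi_{ij}\|x^i-x^j\|^2 .$$

*Definition 2:* Let $d_i=1-\pi_{ii}>0$ and $D=\sum_id_i$. Let $R_{pq}$ be the maximum of $(h^p-h^q)^2/E(h)$ over nonconstant $h\in\mathbb R^N$. Set $R=\max_{p,q}R_{pq}$ and $C=DR$.

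Here $R_{pq}$ is the effective resistance for the conductances $(\pi_{ij}+\pi_{ji})/2$, and $C$ is the largest commute time of the corresponding random walk without self-loops [11]. Applying the definition to each coordinate gives

$$\sigma(x)^2\le R\,E(x).\tag{3}$$

If $R_{pq}=R$, normalizing and truncating a maximizer gives a vector $h$ with

$$h\in[0,1]^N,\qquad h^p=1,\qquad h^q=0,\qquad E(h)=1/R.\tag{4}$$

*Definition 3:* Let $0<\theta'<\theta\le1$, $\lambda'=(1-\theta')/\theta'$ and $r=\lambda/\lambda'\in[0,1)$. For $1\le\kappa\le\infty$, the *disagreement gain* $\Gamma$ is defined by

$$\sup\frac{\sigma(x_{\theta'})}{\sigma(x_\theta)}=r+(1-r)\,\Gamma .\tag{5}$$

The supremum is over all families in $\mathcal F_\kappa$ with $\sigma(x_\theta)>0$, with $\Pi$ and $M$ fixed.

Thus lowering the parameter from θ to θ′ can increase disagreement exactly when $\Gamma>1$. For $\theta=1$ one has $r=0$, and $\Gamma$ compares the disagreement under gossip with that of the local minimizers.

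## 3. Steady States at Two Values of the Control Parameter

This section reduces eqn. 5 to a geometric problem. The approach follows the interpolation viewpoint of [12], also used in [10]. For finite $\kappa$, define $\alpha\in[0,\pi/2)$ by

$$\cos\alpha=\frac{2\sqrt\kappa}{1+\kappa}.\tag{6}$$

*Definition 4:* Two vectors are *$\kappa$-aligned* if both are zero, or if both are nonzero and form an angle of at most α. A pair of profiles $(x,u)$ is *$\kappa$-admissible* if $(Lu)^i$ and $x^i-u^i$ are $\kappa$-aligned for every $i$. It is *$\infty$-admissible* if this holds for some finite $\kappa$.

The first lemma collects two standard facts.

*Lemma 1:* Let $\kappa<\infty$. (a) Under Assumption 2, $\nabla f^i(z)-\nabla f^i(z')$ and $z-z'$ are $\kappa$-aligned. (b) If $g$ and $v$ are $\kappa$-aligned, then $g=Hv$ for a symmetric positive definite $H$ with condition number at most $\kappa$.

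*Proof:* (a) Call the two vectors $g$ and $v$. By [13, Theorem 2.1.12],

$$\langle g,v\rangle\ge\frac{\kappa m_i}{1+\kappa}\|v\|^2+\frac{\|g\|^2}{(1+\kappa)m_i}.$$

So $g$ and $v$ vanish together, and the right side is at least $\|g\|\|v\|\cos\alpha$.

(b) If both vectors vanish or their angle ω is zero, a multiple of the identity works. Otherwise choose orthonormal coordinates in their plane so that $v$ and $g$ are positive multiples of $(1,0)$ and $(1,t)$, where $t=\tan\omega$. The matrix $\begin{pmatrix}1&t\\t&1+2t^2\end{pmatrix}$ has eigenvalues $1/(1\pm\sin\omega)$. Their ratio is at most $(1+\sin\alpha)/(1-\sin\alpha)=\kappa$. Extend this matrix by the identity and rescale. ■

*Lemma 2:* Let $y=rx+(1-r)u$. Some family in $\mathcal F_\kappa$ has $x_\theta=x$ and $x_{\theta'}=y$ if and only if $(x,u)$ is $\kappa$-admissible. The family can be chosen quadratic.

*Proof:* If $x_\theta=x$ and $x_{\theta'}=y$, then eqn. 2 gives

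$$\nabla f^i(x^i)-\nabla f^i(y^i)=\lambda'(1-r)(Lu)^i,\qquad x^i-y^i=(1-r)(x^i-u^i),$$

and Lemma 1(a) applies. Conversely, write $(Lu)^i=H_i(x^i-u^i)$ by Lemma 1(b), and put

$$f^i(z)=\tfrac{\lambda'}2(z-x^i)^TH_i(z-x^i)-\lambda\langle(Lx)^i,z\rangle .$$

Then $\nabla f^i(x^i)=-\lambda(Lx)^i$ and $\nabla f^i(y^i)=-\lambda'(Ly)^i$. ■

Lemma 2 shows that $\Gamma$ depends on θ and θ′ only through $r$. It has two further consequences that are used repeatedly. First, σ is a seminorm, so a bound $\sigma(u)\le A\sigma(x)$ for all admissible pairs implies $\Gamma\le A$. Second, $(u+\eta Lu,u)$ is 1-admissible for every $\eta>0$, and letting $\eta\to0$ gives

$$\Gamma\ge1.\tag{7}$$

The scalar case follows from the usual maximum principle.

*Proposition 1:* If $M=1$ and $\theta'<\theta$, then every $x^i_{\theta'}$ lies in $[\min_jx^j_\theta,\max_jx^j_\theta]$. In particular, $\Gamma=1$.

*Proof:* Let $(x,u)$ be admissible and let $i$ maximize $u^i$. Then $(Lu)^i\ge0$, so $x^i\ge u^i$. Hence $\max u\le\max x$, and likewise $\min u\ge\min x$. The same bounds hold for $rx+(1-r)u$. ■

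This confirms the interpretation of θ in [1] for scalar decisions. The next section shows that it does not extend to vectors.

## 4. Worst-Case Disagreement Analysis

### A. The Gain of an Arbitrary Network

Two upper bounds are established first. Let

$$T=\tan\alpha,\qquad K=\sqrt{1+2T^2}=\sqrt{(\kappa+\kappa^{-1})/2}.$$

*Lemma 3:* If $(x,u)$ is $\kappa$-admissible and $\kappa<\infty$, then $\sigma(u)\le K\sigma(x)$.

*Proof:* Assume $\kappa>1$, since the case $\kappa=1$ follows by letting $\kappa\downarrow1$. The first claim is that for every $c\in\mathbb R^M$,

$$\max_i\|u^i-c\|^2\le(1+T^2)\max_i\|x^i-c\|^2.\tag{8}$$

Let $i$ attain the maximum on the left. The claim is clear if $u^i=c$ or $u^i=x^i$. Otherwise, maximality gives $\langle(Lu)^i,c-u^i\rangle\le0$. By alignment, the angle between $x^i-u^i$ and $c-u^i$ is at least $\pi/2-\alpha$. Therefore $\|x^i-c\|\ge\|u^i-c\|\cos\alpha$, which proves eqn. 8.

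Now fix an agent $p$ and let

$$\Psi(c)=\max_i\big[(1+T^2)\|x^i-c\|^2-\|u^p-c\|^2\big]\ge0 .$$

Each bracket is a strongly convex quadratic in $c$, so Ψ has a minimizer $c$. At that point, the gradients of the active brackets average to zero under some probability vector ν. Let $a=\sum_i\nu_ix^i$ and $s=(\sum_i\nu_i\|x^i-a\|^2)^{1/2}$. The optimality condition reads $(1+T^2)(c-a)=c-u^p$. Averaging the active brackets gives

$$0\le\Psi(c)=(1+T^2)\big(s^2-T^2\|c-a\|^2\big).$$

Hence $\|u^p-a\|=T^2\|c-a\|\le Ts$.

Define $\nu',a',s'$ in the same way for another agent $q$. By the Cauchy–Schwarz inequality,

$$\|u^p-u^q\|\le\|a-a'\|+Ts+Ts'\le K\big(\|a-a'\|^2+s^2+s'^2\big)^{1/2}.$$

The expression in parentheses equals $\sum_{i,j}\nu_i\nu'_j\|x^i-x^j\|^2$, which is at most $\sigma(x)^2$. ■

For $\theta=1$, eqn. 8 replaces the radius $1+\sqrt\kappa$ of [9] by $\frac12(\sqrt\kappa+1/\sqrt\kappa)$, and it does not require symmetric weights.

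*Lemma 4:* If $(x,u)$ is $\infty$-admissible, then $\sigma(u)\le\sqrt C\,\sigma(x)$.

*Proof:* Summing $\langle(Lu)^i,x^i-u^i\rangle\ge0$ over the agents gives

$$E(u)\le\langle Lu,x\rangle.\tag{9}$$

Let $c=\sum_id_ix^i/D$. Then

$$\sum_id_i\|x^i-c\|^2=\frac1{2D}\sum_{i,j}d_id_j\|x^i-x^j\|^2\le\frac D2\sigma(x)^2 .$$

Since $\sum_i(Lu)^i=0$, the Cauchy–Schwarz inequality gives

$$\langle Lu,x\rangle=\sum_{i\ne j}\pi_{ij}\langle u^i-u^j,x^i-c\rangle\le\sqrt{2E(u)}\sqrt{D/2}\;\sigma(x).$$

Thus $E(u)\le D\sigma(x)^2$, and eqn. 3 completes the proof. ■

The next lemma shows that the smaller of these bounds has the right order, already in the plane. Its proof places the agents in polar coordinates. The angles are a randomly perturbed electrical potential, and the radii form a Perron eigenvector.

*Lemma 5:* Let $M=2$ and $1600\le\mu\le C$. There is a μ-admissible pair with $\sigma(u)\ge1/3$ and $\sigma(x)\le8/\sqrt\mu$.

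*Proof:* *Step 1 (angles).* Let $\beta=2/\sqrt\mu\le1/20$, and take $p,q,h$ from eqn. 4. For signs $s_i\in\{\pm1\}$, define

$$\phi_i=\tfrac34h^i+\tfrac\beta2s_i,\qquad t_{ij}=\phi_i-\phi_j-\beta s_i=\tfrac34(h^i-h^j)-\tfrac\beta2(s_i+s_j).$$

Both $|t_{ij}|$ and $|\phi_i-\phi_j|$ are less than 1. For independent uniform signs and $i\ne j$, the mean of $t_{ij}^2$ is $\frac9{16}(h^i-h^j)^2+\beta^2/2$. Also $1/R=D/C\le D\beta^2/4$. So the signs can be chosen with

$$\sum_{i\ne j}\pi_{ij}t_{ij}^2\le\frac9{8R}+\frac{D\beta^2}2\le\frac{25}{32}D\beta^2 .$$

For $|t|\le1$ one has $t^2/2\le-\log\cos t\le5t^2/8$. Indeed, the Taylor coefficients of $-\log\cos t$ are nonnegative and $-\log\cos1<0.62$. Since $\cos t_{ii}=\cos\beta$, it follows that

$$\sum_{i,j}\pi_{ij}\log\frac{\cos t_{ij}}{\cos\beta}\ge D\beta^2\Big(\frac12-\frac{125}{256}\Big)>0.\tag{10}$$

*Step 2 (radii).* The matrix $B_{ij}=\pi_{ij}\cos t_{ij}/\cos\beta$ is nonnegative and irreducible. By the Perron–Frobenius theorem, $B\rho=\zeta\rho$ for some $\zeta>0$ and some positive vector ρ with $\max_i\rho_i=1$. The classical Jensen estimate for a Perron root gives, for each $i$,

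$$\log\zeta=\log\sum_j\pi_{ij}\frac{\cos t_{ij}}{\cos\beta}\frac{\rho_j}{\rho_i}\ge\sum_j\pi_{ij}\Big(\log\frac{\cos t_{ij}}{\cos\beta}+\log\rho_j-\log\rho_i\Big).$$

On summing over $i$, the terms in ρ cancel because Π is doubly stochastic. Hence $\zeta>1$ by eqn. 10.

*Step 3 (profiles).* Write $e(\phi)=(\cos\phi,\sin\phi)$. Put $u^i=\rho_ie(\phi_i)$ and $n_i=-e(\phi_i-\beta s_i)$. Then

$$\langle(Lu)^i,n_i\rangle=\sum_j\pi_{ij}\rho_j\cos t_{ij}-\rho_i\cos\beta=(\zeta-1)\rho_i\cos\beta>0 .$$

Take α from eqn. 6 with $\kappa=\mu$, and let $\gamma=\pi/2-\alpha$, so that $\sin\gamma\le\beta$. Turning $n_i$ by at most γ gives a unit vector $w_i$ within angle α of $(Lu)^i$. The angle $\omega_i$ between $w_i$ and $-u^i$ is at most $\beta+\gamma<\pi/2$. Define

$$x^i=u^i+\rho_i\cos\omega_i\,w_i .$$

The pair $(x,u)$ is μ-admissible, and $\|x^i\|=\rho_i\sin\omega_i\le2\beta$. Thus $\sigma(x)\le4\beta=8/\sqrt\mu$.

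Finally, choose $a$ with $\rho_a=1$. Since $\phi_p-\phi_q\ge0.7$, some $j\in\{p,q\}$ has $0.35\le|\phi_j-\phi_a|<1$. Whatever the value of $\rho_j$, this gives $\|u^a-u^j\|\ge\sin0.35>1/3$. ■

*Theorem 1:* Let $M\ge2$. For every Π, every $1\le\kappa\le\infty$ and all $0<\theta'<\theta\le1$,

$$\frac1{150}\sqrt{\min\{\kappa,C\}}\;\le\;\Gamma\;\le\;\sqrt{\min\{\kappa,C\}}.\tag{11}$$

*Proof:* The upper bound follows from Lemmas 3 and 4, since $K\le\sqrt\kappa$.

For the lower bound let $\mu=\min\{\kappa,C\}$. By eqn. 7, it may be assumed that $\sqrt\mu\ge150$. Embed the pair of Lemma 5 in $\mathbb R^M$, where it is $\kappa$-admissible. Lemma 4 shows that $\sigma(x)>0$. After rescaling, $\sigma(x)=1$ and $\Lambda:=\sigma(u)\ge\sqrt\mu/24>2$.

Let $z_t=(1-t)x+tu$, and choose $t\in(0,1)$ with $\sigma(z_t)=2$. The triangle inequality gives $2\ge t\Lambda-(1-t)$, so $(1-t)/t\ge(\Lambda-2)/3$. The pair $(z_t,u)$ is admissible because $z_t-u=(1-t)(x-u)$. Moreover, $rz_t+(1-r)u=z_{t+(1-r)(1-t)}$. Convexity of σ along this segment gives

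$$\sigma\big(rz_t+(1-r)u\big)\ge2+(1-r)\frac{1-t}t .$$

By Lemma 2, $\Gamma\ge1+(\Lambda-2)/6\ge\sqrt\mu/150$. ■

**Remark 4.1** *No choice of Π removes the effect. Foster's identity $\sum_{i<j}\frac12(\pi_{ij}+\pi_{ji})R_{ij}=N-1$ [11] gives $C\ge2(N-1)$. Hence, for $M\ge2$, every network has gain at least of order $\sqrt{\min\{\kappa,N\}}$. Testing Definition 2 with the indicator of agent $i$ also gives $C\ge D/d_i$. Nearly isolating one agent, as proposed in [1] to suppress its noise, can therefore raise the gain to order $\sqrt\kappa$.*

**Remark 4.2** *The effect is not caused by instability. Multiplying all objectives and both λ and λ′ by a small constant preserves the two steady states and $r$. So every example in this section also occurs, at parameter values with the same $r$, for objectives on which eqn. 1 converges globally.*

### B. Exact Values of the Gain

*Theorem 2:* For finite $\kappa$, every network satisfies

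$$\Gamma\le K=\sqrt{(\kappa+\kappa^{-1})/2}\tag{12}$$

in every dimension. Let $n=\lceil K^2\rceil$ and $M\ge2n-1$. For every $r$, the supremum of $\Gamma$ over symmetric Π with $2n+2$ agents equals $K$.

*Proof:* The bound follows from Lemma 3, and eqn. 7 gives equality if $\kappa=1$. Let $\kappa>1$, so that $n\ge2$. Put $b=1/(2K)$ and $\varrho=T/K$. Fix $U\in(1/2,K/2)$ and a small $\eta>0$.

The network has two hubs, labeled $\pm$, joined with weight $\eta^2/(8U)$. Each hub is joined to its own $n$ leaves $(\pm,k)$ with weight $1/(2n)$. The remaining weight is placed on the diagonal.

Choose a unit vector $e$ and two mutually orthogonal subspaces of $e^\perp$ of dimension $n-1$. In them, let $z_k^+$ and $z_k^-$ ($k=1,\dots,n$) be the vertices of regular simplices with center 0 and circumradius ϱ. Define

$$x^\pm=\pm\tfrac12e,\qquad x^{\pm,k}=\pm be+z_k^\pm,\qquad u^\pm=\pm Ue,\qquad u^{\pm,k}=\pm(U+\eta^2)e+\eta z_k^\pm .$$

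The squared distances in $x$ are as follows:

- between the hubs, 1;
- between leaves of different hubs, $4b^2+2\varrho^2=1$;
- between leaves of one hub, $(1-K^{-2})\,n/(n-1)\le1$;
- between a hub and a leaf, at most $(\frac12+b)^2+\varrho^2=\frac34+b-b^2\le1$.

Thus $\sigma(x)=1$. At the hubs, $(Lu)^\pm=\mp\eta^2e/4$ and $x^\pm-u^\pm=\mp(U-\frac12)e$ point in the same direction. At a leaf,

$$(Lu)^{\pm,k}=\tfrac\eta{2n}(z_k^\pm\pm\eta e),\qquad x^{\pm,k}-u^{\pm,k}=(1-\eta)z_k^\pm\mp(U+\eta^2-b)e .$$

As $\eta\to0$, the angle between these vectors tends to $\arctan((U-b)/\varrho)$. This is less than α, because $0<U-b<K/2-b=T\varrho$. So $(x,u)$ is $\kappa$-admissible for small η. In $rx+(1-r)u$ the hubs are at distance $r+2(1-r)U$. Letting $U\to K/2$ completes the proof. ■

The next theorem fixes the network and lets the conditioning be arbitrary. Its key step is that one extra coordinate reduces the $N$ admissibility conditions to their sum.

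*Theorem 3:* Let Π be symmetric, $\kappa=\infty$ and $M\ge2$. For every $r$,

$$\frac12\left(1+\sqrt{\Big(1-\frac1M\Big)\frac C2}\right)\le\Gamma\le\frac12\left(1+\sqrt{\frac C2}\right).\tag{13}$$

Equality holds on the right if the interaction graph, without loops, has a proper $M$-coloring that separates some pair $p,q$ with $R_{pq}=R$. In particular, it holds when $M$ exceeds the chromatic number or $M\ge N$.

*Proof:* By symmetry of $L$,

$$\langle Lu,x-u\rangle=\tfrac14E(x)-E(u-x/2).\tag{14}$$

For an admissible pair this is nonnegative by eqn. 9. Using eqn. 3 and $E(x)\le D\sigma(x)^2/2$,

$$\sigma(u)\le\tfrac12\sigma(x)+\tfrac12\sqrt{R\,E(x)}\le\tfrac12\big(1+\sqrt{C/2}\big)\sigma(x).$$

For the lower bound take $p,q,h$ from eqn. 4. Place each agent at a vertex of a regular simplex in $\mathbb R^{M-1}$ with $M$ vertices and unit edges. Put $p$ and $q$ at different vertices, and call the profile $x$. If the other agents are placed independently and uniformly, the mean of $E(x)$ is at least $(1-1/M)D/2$, so some placement reaches this value. A coloring as in the statement gives $E(x)=D/2$.

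For $0<t<\frac12\sqrt{R\,E(x)}$, let $u^i=x^i/2+t\,h^i(x^p-x^q)$. By eqn. 14, the numbers $b_i=\langle(Lu)^i,x^i-u^i\rangle$ have a positive mean $\bar b$. Choose $\psi\in\mathbb R^N$ with $(L\psi)^i=b_i-\bar b$. For $\eta>0$, define profiles in $\mathbb R^M$ by

$$\tilde x^i=(x^i,\ \eta\psi^i-1/\eta),\qquad\tilde u^i=(u^i,\ \eta\psi^i).$$

For every agent,

$$\langle(L\tilde u)^i,\tilde x^i-\tilde u^i\rangle=b_i-(L\psi)^i=\bar b>0,$$

so $(\tilde x,\tilde u)$ is $\infty$-admissible. In $r\tilde x+(1-r)\tilde u$, agents $p$ and $q$ are at distance at least $r+(1-r)(\frac12+t)$. As $\eta\to0$, $\sigma(\tilde x)\to1$. Hence $\Gamma\ge\frac12+\frac12\sqrt{R\,E(x)}$, which proves both claims. ■

For example, a path with equal weights has $C=2(N-1)^2$, so $\Gamma=N/2$ for $M\ge3$. The uniform fully connected network has $C=2(N-1)$, so $\Gamma=\frac12(1+\sqrt{N-1})$ for $M\ge N$.

### C. Monotone Measures of Disagreement

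It remains to ask whether another measure of disagreement behaves better than σ.

*Definition 5:* A continuous real function $V$ on profiles is *monotone* if $V(x_{\theta'})\le V(x_\theta)$ for all families in $\mathcal F_\infty$ and all $0<\theta'<\theta\le1$. The function may depend on Π but not on the objectives.

*Theorem 4:* Let $M\ge2$ and let $V$ be continuous.

(a) If Π is symmetric, $V$ is monotone if and only if $V=\Phi\circ E$ for a nondecreasing function Φ.

(b) If Π is not symmetric, $V$ is monotone if and only if it is constant.

Step 1 of the proof uses the spiral argument from the characterization of regularizers that admit a representer theorem [14]. Step 2 uses commutators as in Chow's controllability theorem.

*Proof:* Constants are monotone. For symmetric Π, eqn. 9 gives $E(u)\le\sqrt{E(u)E(x)}$. By convexity, $E(rx+(1-r)u)\le E(x)$. This is the known monotonicity of the penalty term, and it proves sufficiency. For necessity, let $V$ be monotone. Lemma 2 with $\theta=1$ gives $V(u)\le V(x)$ for every $\infty$-admissible pair.

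*Step 1 (moving one agent).* Fix $i$ and the decisions $u^j$ for $j\ne i$. Let $c=\sum_{j\ne i}\pi_{ij}u^j/d_i$, and let $W(\xi)$ be the value of $V$ when $u^i=c+\xi$. Then $(Lu)^i=d_i\xi$.

Suppose that $\xi\ne0$ and $\langle w,\xi\rangle\ge0$. Form $x$ by adding $w$ to the $i$-th entry of $u+\eta Lu$, where $\eta>0$. The pair $(x,u)$ is $\infty$-admissible, and letting $\eta\to0$ gives

$$W(\xi)\le W(\xi+w).\tag{15}$$

Let $\xi'$ have the same norm as ξ and form an angle ω with it. For $n\ge3$, take $n$ steps from ξ in a plane containing both vectors, each perpendicular to the current vector and turning it by $\omega/n$. They end at $(\cos(\omega/n))^{-n}\xi'$, which tends to $\xi'$. Hence $W(\xi)\le W(\xi')$, and exchanging the two vectors gives equality. Together with eqn. 15 and continuity, this shows that $W$ is a nondecreasing function of $\|\xi\|$.

Thus $V$ is unchanged when one agent is rotated about the weighted mean of its neighbors. For symmetric Π the same is true of $E$, which equals $d_i\|\xi\|^2$ plus a term independent of ξ.

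*Step 2 (combining rotations).* Let $\Omega=\{E>0\}$ be the complement of the subspace of consensus profiles. In case (b), let $\tilde V=V$ on Ω. In case (a), fix $\ell>0$ and let $\tilde V(x)=V(\sqrt{\ell/E(x)}\,x)$.

Let $G$ be the group of invertible linear maps of the profile space that preserve both the consensus subspace and $\tilde V$. It is closed in the general linear group. Hence

$$\mathfrak g=\{Z:\exp(tZ)\in G\text{ for all real }t\}$$

is a vector space closed under commutators [15]. In case (a), $\mathfrak g$ contains the identity, because $\tilde V$ is invariant under dilations.

Let $P_i$ be the $N\times N$ matrix that agrees with $L$ in row $i$ and is zero elsewhere. For a skew-symmetric $M\times M$ matrix $J$, the map $\exp(tP_i\otimes J)$ is one of the rotations of Step 1. So $P_i\otimes J\in\mathfrak g$, and also

$$[P_i\otimes J,P_j\otimes J]=[P_i,P_j]\otimes J^2\in\mathfrak g .$$

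Over the standard basis of skew-symmetric matrices, the squares $J^2$ sum to $-(M-1)I$. Since $M\ge2$, it follows that $[P_i,P_j]\otimes I\in\mathfrak g$.

Call a profile $x$ *generic* if $g=Lx$ satisfies $\langle g^i,g^j\rangle\ne0$ for all $i,j$, including $i=j$. Let $x$ be generic, and let the profile $v$ be orthogonal to $Zx$ for all $Z\in\mathfrak g$. The choice $Z=P_i\otimes J$ gives $\langle v^i,Jg^i\rangle=0$ for all skew-symmetric $J$. So $v^i=a_ig^i$ for scalars $a_i$. The choice $Z=[P_i,P_j]\otimes I$ then gives

$$0=L_{ij}\langle v^i,g^j\rangle-L_{ji}\langle v^j,g^i\rangle=(a_iL_{ij}-a_jL_{ji})\langle g^i,g^j\rangle .$$

Hence $a_iL_{ij}=a_jL_{ji}$ for all $i,j$. Summing over $j$ gives $L^Ta=0$, so all $a_i$ equal one number $a_0$. In case (b), a pair with $L_{ij}\ne L_{ji}$ forces $a_0=0$. In case (a), the choice $Z=I$ gives $a_0E(x)=0$, so again $a_0=0$.

Therefore $Z\mapsto Zx$ maps $\mathfrak g$ onto the whole profile space. This map is the derivative at 0 of $Z\mapsto\exp(Z)x$, whose image thus contains a neighborhood of $x$. So $\tilde V$ is constant near every generic profile.

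*Step 3 (conclusion).* The nongeneric profiles are the zeros of the polynomial $\prod_{i,j}\langle g^i,g^j\rangle$. This polynomial is not identically zero, since $g$ can be $(N-1,-1,\dots,-1)$ times a unit vector. Generic profiles are therefore dense, and a segment with a generic endpoint contains only finitely many nongeneric points. By continuity, $\tilde V$ is constant on every ball in Ω. The set Ω is connected, because the consensus subspace has codimension $M(N-1)\ge2$. Hence $\tilde V$ is constant on Ω.

In case (b), $V$ is constant by continuity. In case (a), ℓ was arbitrary, so $V=\Phi\circ E$ on Ω for some Φ. Now apply Step 1 with all agents other than $i$ at one point. Then $W(\xi)=\Phi(d_i\|\xi\|^2)$, so Φ is nondecreasing. Letting $\xi\to0$ shows that $V$ takes the value $\Phi(0^+)$ at every consensus profile. ■

*Corollary 1:* Let $M\ge2$. The disagreement σ is monotone if and only if $N=2$. The variance of the agents' decisions is monotone if and only if all off-diagonal entries of Π are equal.

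*Proof:* By Theorem 4, a nonzero continuous function that is homogeneous of degree two is monotone exactly when Π is symmetric and the function is a positive multiple of $E$. The variance is proportional to $\sum_{i,j}\|x^i-x^j\|^2$, which gives the second claim.

For $N=2$, Π is symmetric and $\sigma^2$ is a multiple of $E$. For $N\ge3$, let $x$ and $y$ be the indicators of two different agents, multiplied by the same unit vector. Then $\sigma(x+y)^2+\sigma(x-y)^2=5$, while $2\sigma(x)^2+2\sigma(y)^2=4$. So $\sigma^2$ is not a quadratic form. ■

## 5. Numerical Example

This section illustrates the effect with four agents that choose two set points $z=(z_1,z_2)$. The agents are indexed by $(a,b)\in\{\pm1\}^2$ and have objectives

$$f^{ab}(z)=\frac12\Big(z_2-b+\frac{ab}{10}z_1\Big)^2+\frac{z_1^2}{800}.$$

Agent $(a,b)$ gives weight $1/2$ to $(a,-b)$, weight $1/800$ to $(-a,b)$, and the rest to itself. Each Hessian has trace $81/80<2$, so eqn. 1 converges for every θ. Substitution in eqn. 2 verifies that

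$$x_\theta^{ab}=\frac{\theta}{1+4\theta(1-\theta)}\,\big(40(1-\theta)\,a,\ b\big).$$

| θ | 1 | 0.9 | 0.5 | 0.1 | 0.05 | 0.01 |
|---|---|---|---|---|---|---|
| $\sigma(x_\theta)$ | 2.00 | 5.46 | 10.01 | 5.30 | 3.19 | 0.76 |
| $E(x_\theta)$ | 4.000 | 1.822 | 0.500 | 0.092 | 0.033 | 0.002 |

Without communication, all four agents agree on $z_1=0$. At $\theta=1/2$, each strongly connected pair narrows its dispute over $z_2$ by moving in $z_1$, as in the two-function example of [9]. The two pairs move in opposite directions. They form clusters at $z_1=\pm5$, and agents with identical local minimizers end up ten units apart. The Dirichlet energy falls throughout, in agreement with Theorem 4.

## 6. Conclusions and Future Works

This paper determines how far the control parameter of generalized gossip can work against consensus at steady state, for fixed networks and smooth, strongly convex objectives. Scalar decisions never spread out as θ is lowered. In two or more dimensions, the disagreement gain has order $\sqrt{\min\{\kappa,C\}}$ on every network. In those dimensions, a nonconstant continuous measure that is always monotone exists only for symmetric weights, and it is then a function of the Dirichlet energy.

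Some questions left open are: the exact gain in the plane and for nonsymmetric weights; whether the lower bound of Theorem 1 persists when all agents must share one strong convexity constant; and the extension to time-varying interaction matrices.
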